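# A SHARP SELECTION THEOREM FOR LIPSCHITZ SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

Let $d\ge2$, let $Y$ be a Banach space of dimension at least two and let $\omega$ be a concave modulus of continuity. Every Lipschitz map from $\mathbb R^d$ to the nonempty compact subsets of $Y$ has a selection with modulus $\omega$ on some set of positive measure if and only if $\int_0^1dt/\omega(t)<\infty$. The best $L^1$ modulus that can be guaranteed is $t\log(1/t)$. The same two thresholds govern the solutions of a metrically regular constraint $h\in H(x)$, regarded as functions of $h\in\mathbb R^d$.

## 1. Introduction

Let $X$ be a real Banach space and let $H:X\rightrightarrows\mathbb R^d$ be a set-valued map with closed graph. We consider the constraint
$$h\in H(x),$$
which plays the part of an equation in the set-valued optimisation problem of Khan and Raciti [8]. By a *solution map* we mean a function $h\mapsto x(h)$ with $h\in H(x(h))$, that is, a selection of $H^{-1}$. Any choice of minimisers under this constraint, as $h$ varies, is a solution map.

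The multiplier rule of [8] uses lower Dini derivatives of the objective and of the inequality constraints, but no derivative of $H$. That paper ends by asking for a set-valued form of Lyusternik's theorem. For a single-valued, strictly differentiable $H$ with surjective derivative, the classical theorem gives three things: metric regularity, tangency of the kernel of the derivative to the feasible set, and a Lipschitz solution map. For set-valued maps the first is well understood [6], and the second follows from it at once (Remark 2.1). We study the third. Since metric regularity is a Lipschitz property of $H^{-1}$, the question is how regular a selection of a Lipschitz set-valued map can be made.

Lipschitz selections exist for compact-valued maps of one variable [4, 7], and for convex-valued maps into a finite-dimensional space [2]. Differentiability theorems for convex-valued maps are given by Daniilidis and Quincampoix [5]. With two variables and nonconvex values there may be no continuous selection [1]. One must therefore measure regularity in the mean, or after discarding part of the domain. The closest earlier result known to us is due to Schioppa [15]. By iterating branched double covers, with square summable changes of slope, he obtained a purely 2-unrectifiable subset of $\mathbb R^4$ which supports a two-dimensional normal current. Such a set contains no Lipschitz graph over a planar set of positive measure.

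Our aim is to find the exact answer in both senses. There is always a selection with $L^1$ modulus $t\log(1/t)$. Outside sets of small measure it has every concave modulus $\omega$ with $\int_0^1dt/\omega(t)<\infty$. This part uses only a routine dyadic construction. The main point is that neither statement can be improved, even for compact-valued maps from the plane to the plane. Moreover, the second threshold does not move if the map is regular in the sense of [8] at every point of its graph above almost every argument.

The counterexample is built from a finite-valued map which vanishes on the boundary of a square although all its affine pieces have negative divergence. Several earlier ideas enter the construction. Finite-valued continuous maps which escape degree theory go back to O'Neill [13], and a different kind of flexibility of multivalued sections is studied in [16]. We keep our sheets bounded by the device of Blackwell's approachability theorem [3]. Repeated replacement of affine pieces is standard in convex integration [10]. We control the slopes with the logarithmic barrier of interior-point methods [12], which allows them to stay bounded even when their changes are not square summable.

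Section 2 fixes the terminology. Section 3 states the results and proves them through a series of lemmas. Section 4 discusses their scope.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|B\|$ for the operator norm of a matrix. Set $P:=[-1,1]^2$ and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Cubes in $\mathbb R^d$ are half-open, with sides parallel to the axes. The letters $c$ and $K$ denote positive constants which may change from line to line.

**Definition 2.1.** Let $Y$ be a normed space. A map $F:\mathbb R^d\rightrightarrows Y$ is *$L$-Lipschitz* if
$$\operatorname{dist}(y,F(x'))\le L|x-x'|\quad\text{for all }(x,y)\in\operatorname{gph}(F)\text{ and all }x'.$$
It is *pseudo-Lipschitz* at $(\bar x,\bar y)\in\operatorname{gph}(F)$ if this holds, for some $L$, when $x,x'$ are near $\bar x$ and $y$ is near $\bar y$. The map $H$ is *metrically regular* at $(\bar x,\bar h)$ if $H^{-1}$ is pseudo-Lipschitz at $(\bar h,\bar x)$; see [6].

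The following derivative is due to Penot [14], and the term "regular" is taken from [8].

**Definition 2.2.** Let $(x,y)\in\operatorname{gph}(F)$. A vector $v$ belongs to the *lower Dini derivative* $D_lF(x,y)(u)$ if, whenever $\lambda_k\downarrow0$ and $u_k\to u$, there are $v_k\to v$ with $y+\lambda_kv_k\in F(x+\lambda_ku_k)$ for large $k$. The map $F$ is *regular* at $(x,y)$ if $D_lF(x,y)$ has convex graph and nonempty values. This is the case, in particular, if $D_lF(x,y)$ is a single-valued linear map.

**Remark 2.1.** If $F$ is Lipschitz, then $v\in D_lF(x,y)(u)$ exactly when the distance from $(x+tu,y+tv)$ to $\operatorname{gph}(F)$ is $o(t)$ as $t\downarrow0$. Hence, if $H$ and $H^{-1}$ are both Lipschitz, their lower Dini derivatives are inverse to each other. If $H$ is metrically regular at $(\bar x,\bar h)$ and $0\in D_lH(\bar x,\bar h)(u)$, then $\operatorname{dist}(\bar x+tu,H^{-1}(\bar h))=o(t)$. Thus $u$ is tangent to the feasible set.

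We shall also need the theorems of Nadler and Lim.

**Lemma 2.1.** ([9, 11]) *Let $G_1,G_2:\mathbb R^2\rightrightarrows\mathbb R^2$ be $\frac12$-Lipschitz maps with nonempty compact values. Then their sets of fixed points are nonempty. The Hausdorff distance between these sets is at most twice the supremum of the Hausdorff distances between $G_1(x)$ and $G_2(x)$.*

## 3. A selection theorem

**Definition 3.1.** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is an *Osgood modulus* if $\int_0^1dt/\omega(t)=\infty$. A function $f$ *has modulus $\omega$ on $E$* if, for some $K$, we have $\|f(x)-f(x')\|\le K\omega(|x-x'|)$ for all $x,x'\in E$.

For example, a modulus equal to $t$ or $t\log(1/t)$ near zero is Osgood, whereas one equal to $t\log^{1+\varepsilon}(1/t)$, with $\varepsilon>0$, is not.

**Theorem 3.1.**

(a) *Let $Y$ be a Banach space, let $F:\mathbb R^d\rightrightarrows Y$ be Lipschitz with nonempty closed values, and let $I$ be a cube. Then $F$ has a Borel selection $f$ on $I$ such that*
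$$\int_{I\cap(I-u)}\|f(x+u)-f(x)\|\,dx\le K|u|\log\frac1{|u|}\qquad(0<|u|\le\tfrac12).\tag{1}$$
*Moreover, if the modulus $\omega$ is not Osgood and $\varepsilon>0$, then $f$ has modulus $\omega$ on a compact set $E\subset I$ with $\operatorname{meas}(I\setminus E)<\varepsilon$.*

(b) *There are a $1$-Lipschitz map $F:\mathbb R^2\rightrightarrows\mathbb R^2$ with nonempty compact values and numbers $c,t_0>0$ such that every measurable selection $f$ of $F$ satisfies*
$$\sum_{j=1}^2\int_P|f(x+te_j)-f(x)|\,dx\ge c\,t\log\frac1t\qquad(0<t<t_0).\tag{2}$$
*No selection of this map has an Osgood modulus on a set of positive measure.*

(c) *For each Osgood modulus $\omega$ there is a $1$-Lipschitz map $F:\mathbb R^2\rightrightarrows\mathbb R^2$ with nonempty compact values and the following two properties. No selection has modulus $\omega$ on a set of positive measure. For almost every $x$ and every $y\in F(x)$, the derivative $D_lF(x,y)$ is a single-valued linear map.*

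**Corollary 3.1.** *Let $d\ge2$, let $Y$ be a Banach space of dimension at least two and let $\omega$ be a modulus. Every Lipschitz map $F:\mathbb R^d\rightrightarrows Y$ with nonempty compact values has a selection with modulus $\omega$ on some set of positive measure if and only if $\int_0^1dt/\omega(t)<\infty$. For this class of maps the order in* (1) *is optimal.*

For the constraint $h\in H(x)$ the result reads as follows.

**Theorem 3.2.** *Let $X$ be a Banach space, and let $H:X\rightrightarrows\mathbb R^d$ have closed graph and be metrically regular at $(\bar x,\bar h)$. On each sufficiently small cube centred at $\bar h$ there is a Borel solution map which satisfies $\|x(h)-\bar x\|\le K|h-\bar h|$ and has both properties in Theorem* 3.1(a).

*Conversely, parts* (b) *and* (c) *of Theorem* 3.1 *hold for the solution maps of suitable Lipschitz, compact-valued maps $H:\mathbb R^2\rightrightarrows\mathbb R^2$ which are metrically regular at every point of their graphs. In case* (c), *the derivative $D_lH(x,h)$ is an invertible linear map for almost every $h$ and every $x\in H^{-1}(h)$.*

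The first lemma gives the existence statements. The remaining six concern the counterexamples.

**Lemma 3.1.** *Let $Y$ be a Banach space, let $F:\mathbb R^d\rightrightarrows Y$ have closed graph, let $\bar y\in F(\bar x)$ and let $I$ be a cube centred at $\bar x$. Suppose that $F$ is Lipschitz, or that $F$ is pseudo-Lipschitz at $(\bar x,\bar y)$ and $I$ is sufficiently small. Then $F$ has a selection $f$ as in Theorem* 3.1(a), *with $\|f(x)-\bar y\|\le K|x-\bar x|$.*

**Proof.** Subdivide $I$ dyadically. For each dyadic cube $Q$, let $x_Q$ be the point of its closure nearest to $\bar x$. Put $y_I:=\bar y$. When $Q'$ is a child of $Q$, choose $y_{Q'}\in F(x_{Q'})$ with
$$\|y_{Q'}-y_Q\|\le2L|x_{Q'}-x_Q|.$$
In the pseudo-Lipschitz case these points stay in the required neighbourhood if $I$ is small.

Let $f(x)$ be the limit of $y_Q$ as $Q$ shrinks to $x$. This is a Borel selection, and $\|f-y_Q\|\le K2^{-k}$ on each cube $Q$ of generation $k$. Since $y_Q=\bar y$ whenever $\bar x$ lies in the closure of $Q$, we get $\|f(x)-\bar y\|\le K|x-\bar x|$.

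The points $x$ for which $x$ and $x+u$ lie in different cubes of generation $k$ have measure at most $K\min\{1,2^k|u|\}$. Hence the integral in (1) is at most $K\sum_k\min\{2^{-k},|u|\}$, which proves (1).

Suppose that $\omega$ is not Osgood. For large $k$, define $t_k$ by $\omega(t_k)=2^{-k}$. Concavity gives $t_{k+1}\le t_k/2$, so that
$$\int_{t_{k+1}}^{t_k}\frac{dt}{\omega(t)}\ge2^{k-1}t_k.$$
Therefore $\sum2^kt_k<\infty$. Let $E$ consist of the points of $I$ which, for every $k\ge k_0$, are at distance at least $t_k$ from the boundaries of the cubes of generation $k$. This set is compact, and $\operatorname{meas}(I\setminus E)<\varepsilon$ if $k_0$ is large.

Given distinct $x,x'\in E$, take the first generation $k\ge k_0$ which separates them. Then $|x-x'|\ge t_k$, and so $\|f(x)-f(x')\|\le K2^{-k}\le K\omega(|x-x'|)$, with $K$ depending on $k_0$. ∎

The next lemma supplies the building block. By the divergence theorem, no single-valued map has these properties.

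**Lemma 3.2.** *There are a number $\theta\in(0,\frac14]$, a triangulation $\mathcal T$ of $P$ and, for each triangle $\tau\in\mathcal T$, a nonempty finite set $\mathcal A(\tau)$ of affine maps $\mathbb R^2\to\mathbb R^2$, such that each $g\in\mathcal A(\tau)$ satisfies the following.*

(i) *$g=0$ on $\tau\cap\partial P$.*

(ii) *If $\tau'\in\mathcal T$ meets $\tau$, then some $g'\in\mathcal A(\tau')$ agrees with $g$ on $\tau\cap\tau'$.*

(iii) *The linear part $C$ of $g$ satisfies $\|C\|\le\theta$ and $\operatorname{tr}C\le-9\theta^2$.*

(iv) *No other member of $\mathcal A(\tau)$ has the same second component as $g$.*

**Proof.** Fix $N\ge1$, to be chosen later. Call $(\Delta,g)$ a *sheet* if $\Delta$ is a closed disc and $g:\Delta\to\mathbb R^2$ is smooth, with $|g|<2$ and $\operatorname{div}g>\frac14$. We first construct a finite family of sheets, whose discs cover $NP$, with this property:

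$(*)$ If $(\Delta,g)$ is in the family and $x\in\Delta\cap NP$, then the family contains a sheet $(\Delta',g')$ such that $x\in\operatorname{int}\Delta'$ and $g'=g$ near $x$ in $\Delta$.

For $x\in NP$ and $|y|\le1$, choose a unit vector $e\perp y$ and put
$$g(x+u):=(1-|u|^2)y+\langle e,u\rangle e\qquad(|u|\le\tfrac14).$$
Then $\operatorname{div}g=1-2\langle u,y\rangle\ge\frac12$ and $|g|^2\le(1-|u|^2)^2+|u|^2\le1$. By adding a small vector multiple of a fixed bump function, we can make this sheet pass through any point sufficiently near $(x,y)$, without changing it near its rim.

By compactness, finitely many of these polynomial sheets $(\Delta_i,g_i)$ suffice in the following sense. For any $x\in NP$ and $|y|\le1$ there are an index $j$ and a sheet $(\Delta_j,g)$ such that $x\in\operatorname{int}\Delta_j$, $g(x)=y$, and $g=g_j$ near $\partial\Delta_j$.

Apply this with $x\in\partial\Delta_i\cap NP$ and $y=g_i(x)$. For any $\varepsilon>0$ there is a smooth logarithmic cut-off $\chi$, with values in $[0,1]$, which equals $1$ near $x$, is supported within distance $\varepsilon$ of $x$, and satisfies $|\nabla\chi(z)|\le\varepsilon/|z-x|$. Since $g(x)=g_i(x)$, we have
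$$\operatorname{div}\bigl(g+\chi(g_i-g)\bigr)=(1-\chi)\operatorname{div}g+\chi\operatorname{div}g_i+O(\varepsilon).$$
For small $\varepsilon$ we thus obtain a sheet on $\Delta_j$ which equals $g_i$ near $x$ and $g_j$ near $\partial\Delta_j$. Finitely many such sheets serve all points of the compact sets $\partial\Delta_i\cap NP$. Add them to the polynomial sheets. Each member of the resulting family agrees near its rim with one of the polynomial sheets, so $(*)$ holds. By compactness, "near $x$" in $(*)$ can be taken to mean a disc about $x$ of fixed radius, contained in $\Delta'$.

Next we arrange the boundary values. Divide $P\setminus\frac34P$ into four trapezia by the diagonals of $P$, and cut each trapezium along one of its own diagonals. Let $\psi_0$ be the continuous map which equals $-x$ on $\frac34P$, vanishes on $\partial P$ and is affine on these eight triangles. Its divergence is $-2$ on $\frac34P$, and is $2$ or $3$ on each triangle.

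Fix a smooth function $\beta:P\to[0,1]$ which equals $1$ on $\frac34P$ and vanishes near $\partial P$. For each sheet $(\Delta,g)$ of the family put
$$\psi(x):=\psi_0(x)+\frac{16}N\,\beta(x)\,g(Nx)\qquad(x\in P,\ Nx\in\Delta).$$
On each affine piece of $\psi_0$ we have $\operatorname{div}\psi\ge2-32\|\nabla\beta\|_\infty/N$. Choose $N$ so that this is at least $1$.

Triangulate $P$ compatibly with $\psi_0$, and obtain $\mathcal T$ by repeated midpoint subdivision. Let $\mathcal A(\tau)$ consist of the affine interpolants, at the vertices of $\tau$, of those $\psi$ for which $N\tau\subset\Delta$. Then (i) holds. If the mesh is fine enough, $(*)$ shows that these sets are nonempty and satisfy (ii). The triangles have only finitely many shapes, so for a fine mesh all the interpolants have divergence at least $\frac12$.

Compose all these maps with one small rotation of the range. The divergences stay positive, and (iv) holds for all but finitely many angles. Finally multiply all the maps by $-\varepsilon$. Their linear parts then have norm at most $\theta:=K\varepsilon$ and trace at most $-c\varepsilon$. This gives (iii) for small $\varepsilon$. ∎

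For each $2\times2$ matrix $B$ with $\|B\|<1$, fix a singular value decomposition $B=U\operatorname{diag}(\sigma_1,\sigma_2)R^T$ with $\sigma_1\ge\sigma_2\ge0$. For $B=0$ take $U=R=\mathrm{Id}$. Define
$$J:=\operatorname{diag}\Bigl(\sqrt{1-\sigma_i^2}\Bigr),\qquad\Lambda:=R\operatorname{diag}\Bigl(\frac2{1+\sigma_i}\Bigr)U^T,$$
$$q_B(u):=|u|^2-|Bu|^2=|JR^Tu|^2,\qquad V(B):=-\log\det(\mathrm{Id}-B^TB).$$
Note that $\|\Lambda\|\le2$, that $V\ge0$ with $V(0)=0$, and that $\|J\|$ is the second diagonal entry of $J$.

**Lemma 3.3.** *Let $\|B\|<1$, let $C$ be as in Lemma* 3.2(iii), *and put $B':=B+UJCJR^T$. Then $\frac12q_B\le q_{B'}\le\frac32q_B$, so that $\|B'\|<1$, and*
$$V(B')-V(B)+\operatorname{tr}\bigl(\Lambda(B'-B)\bigr)\le-2\theta^2.\tag{3}$$

**Proof.** We may assume that $U=R=\mathrm{Id}$. Consider the quadratic form
$$p_B(u,v):=|u|^2+|v|^2-2\langle v,Bu\rangle$$
on $\mathbb R^4$. Its minimum over $v$ is $q_B(u)$, and its determinant is $e^{-V(B)}$. We have
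$$p_B(u,v)\ge\sum_i(1-\sigma_i)(u_i^2+v_i^2)\ge\tfrac12\bigl(|Ju|^2+|Jv|^2\bigr).$$
Hence $|p_{B'}-p_B|=2|\langle Jv,CJu\rangle|\le2\theta\,p_B$. Minimising over $v$ gives the first assertion.

The four eigenvalues of $p_{B'}$ relative to $p_B$ have the form $1-\lambda_j$, where $|\lambda_j|\le2\theta\le\frac12$. Since $-\log(1-\lambda)\le\lambda+\lambda^2$ in this range,
$$V(B')-V(B)\le\sum_j\lambda_j+16\theta^2.$$
The sum on the right is the derivative of $V$ at $B$ in the direction $JCJ$. Therefore
$$\sum_j\lambda_j=2\sum_i\sigma_iC_{ii}=2\operatorname{tr}C-\operatorname{tr}(\Lambda JCJ).$$
As $2\operatorname{tr}C\le-18\theta^2$, inequality (3) follows. ∎

We now build a tree of parallelograms. Let $Z$ be a finite union of lines which contains all edges of $\mathcal T$, and all points at which two distinct members of some $\mathcal A(\tau)$ have equal second components. Such a set exists by (iv). Choose $\kappa\in(0,\frac14]$ so that the second components of any two distinct members of any $\mathcal A(\tau)$ differ by at least $8\kappa\operatorname{dist}(\cdot,Z)$ on $P$.

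A *cell* $Q$ is specified by a matrix $B$ with $\|B\|<1$, a centre $x_Q$ and a number $\rho>0$. Put
$$\xi_Q(x):=JR^T(x-x_Q)/\rho,\qquad a(Q):=\rho\|J\|,\qquad d_Q(x):=\operatorname{dist}(\xi_Q(x),Z).$$
We also write $Q$ for the parallelogram $\xi_Q^{-1}(P)$. Different nodes of the tree count as different cells, even if their parallelograms coincide. The root has $B=0$, $x_Q=0$ and $\rho=1$, so its parallelogram is $P$.

A *face* of $Q$ is a pair $(\tau,g)$ with $g\in\mathcal A(\tau)$. It lies over the triangle $\xi_Q^{-1}(\tau)$ and carries the affine map
$$\varphi:=\rho\,UJ\,(g\circ\xi_Q).$$
The linear part of $\varphi$ is $B'-B$, with $B'$ as in Lemma 3.3.

The *children* belonging to this face are cells with matrix $B'$. Let $J',R'$ correspond to $B'$, and use the coordinates $J'R'^Tx/\rho$. By Lemma 3.3, the function $d_Q$ is $\sqrt2$-Lipschitz in these coordinates. Let $\Omega$ be the open set $\{x\in\xi_Q^{-1}(\tau):d_Q(x)>0\}$. Take the maximal closed dyadic squares which meet $\Omega$ and whose half-side $r$ satisfies $r\le\kappa d_Q$ throughout the square. They have disjoint interiors and their union is $\Omega$. Each defines a child $Q'$, with $\rho':=r\rho$.

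By maximality, $d_Q\le2r/\kappa+8r\le4r/\kappa$ on $Q'$. Lemma 3.3 also gives $\frac12\le\|J'\|/\|J\|\le2$. Hence
$$\frac\kappa8\,d_Q(x)\le\frac{a(Q')}{a(Q)}\le2\kappa\,d_Q(x)\qquad(x\in Q').\tag{4}$$

Following a segment to $\partial P$ and using (i)–(iii), we find that $|g|\le\theta\operatorname{dist}(\cdot,\partial P)$ on $\tau$. Put $\mu_Q(x):=a(Q)\operatorname{dist}(\xi_Q(x),\partial P)$. Since $\partial P\subset Z$ and $\|J\|\le1$, for $x\in Q'$ we obtain
$$|\varphi(x)|\le\tfrac14\mu_Q(x),\qquad a(Q')\le\tfrac12\mu_Q(x),\qquad\mu_Q(x)\le\min\{a(Q),\operatorname{dist}(x,\partial Q)\}.\tag{5}$$
By the choice of $\kappa$, the maps of two different faces over the same triangle satisfy, on that triangle,
$$|\varphi(x)-\tilde\varphi(x)|\ge8\kappa\,a(Q)\,d_Q(x).\tag{6}$$

A *chain* is a sequence $Q_0,Q_1,\dots$ in which $Q_0$ is the root and $Q_{i+1}$ is a child of $Q_i$. We write $B_i,\Lambda_i,a_i$ for the data of $Q_i$, and $\varphi_i$ for the map of the face to which $Q_{i+1}$ belongs. The chain is *over* $x$ if all its cells contain $x$. In that case (5) gives
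$$a_0=1,\qquad a_{i+1}\le\tfrac12a_i,\qquad\sum_{i\ge k}|\varphi_i(x)|\le\tfrac12a_k.\tag{7}$$
At each step $\rho$ is divided by at least $4$, while $\|J^{-1}\|$ grows by a factor of at most $\sqrt2$. So the diameters of the cells tend to zero, and chains over different points are different.

Call $x\in P$ *good* if it lies in none of the countably many sets $\xi_Q^{-1}(Z)$. Almost every point of $P$ is good. A good point is interior to each cell containing it, and each face over it has exactly one child containing it.

Fix a sequence $1\ge s_0\ge s_1\ge\dots>0$. For a cell $Q_k$ put $\ell_{Q_k}:=\sum_{i<k}s_i\varphi_i$. Since $B_0=0$ and $\|B_i\|<1$, summation by parts gives
$$\Bigl\|\sum_{i<k}s_i(B_{i+1}-B_i)\Bigr\|\le1,\qquad\Bigl\|\sum_{j\le i<k}s_i(B_{i+1}-B_i)\Bigr\|\le2s_j.\tag{8}$$

**Lemma 3.4.** *For each cell $Q$ of generation $j$ there is a $2s_j$-Lipschitz map $F_Q:Q\rightrightarrows\mathbb R^2$, with nonempty compact values and equal to $\{0\}$ on $\partial Q$, such that for good $x\in Q$*
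$$F_Q(x)=\Bigl\{\sum_{i\ge j}s_i\varphi_i(x)\ :\ (Q_i)\text{ is a chain over }x\text{ with }Q_j=Q\Bigr\}.$$
*For the root, this map is $1$-Lipschitz.*

**Proof.** Put $F_Q^0:=\{0\}$. Define $F_Q^{k+1}(x)$ to be the union of the sets $s_j\varphi(x)+F_{Q'}^k(x)$ over all faces of $Q$ lying over $x$. Here $Q'$ is a child of that face containing $x$, and the last term is read as $\{0\}$ if there is no such child. By induction these maps are finite-valued and equal $\{0\}$ on the boundaries of their cells. In particular the choice of $Q'$ does not matter.

Let $A$ be a matrix, and suppose that all the matrices $A+\sum_{j\le i<n}s_i(B_{i+1}-B_i)$, for $n\ge j$ and for chains through $Q$, have norm at most $L$. We show by induction on $k$ that $A+F_Q^k$ is $L$-Lipschitz. This is clear for $k=0$.

Consider the contribution of one face to $A+F_Q^{k+1}$. It is $L$-Lipschitz on each child, by the induction hypothesis applied with the matrix $A+s_j(B'-B)$. Outside the interiors of the children it is the single affine map $A+s_j\varphi$, which is $L$-Lipschitz. Cut a segment at the points where it leaves the children containing its endpoints. This shows that the contribution is $L$-Lipschitz on the whole triangle.

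By (ii), two triangles contribute the same set of values at a common point. Thus $A+F_Q^{k+1}$ is $L$-Lipschitz on each triangle, and hence on $Q$.

By (5), the Hausdorff distance between $F_Q^k(x)$ and $F_Q^{k+1}(x)$ is at most $2^{-k}a(Q)$. Let $F_Q$ be the limit. The Lipschitz bounds follow from (8), with $A=0$. The cells containing a good point form a finitely branching tree without terminal nodes, so König's lemma gives the formula. ∎

From now on $F$ denotes the map belonging to the root, extended periodically to $\mathbb R^2$. It is $1$-Lipschitz. By the *sum* of a chain over $x$ we mean the point $\sum_is_i\varphi_i(x)$.

**Lemma 3.5.** *There is $b\in(0,1)$ with the following property. Let $G_m$ be the set of good points $x$ such that, for every $k$, each cell $Q$ of generation $k$ containing $x$ satisfies $a(Q)\ge b^{k+m}$. Then $\bigcup_mG_m$ has full measure in $P$.*

**Proof.** The function $\operatorname{dist}(\cdot,Z)^{-1/2}$ is integrable on $P$, and the number of faces over a triangle is bounded. By (4) there is therefore a constant $K_0\ge1$ such that, for each cell $Q$,
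$$\sum_{Q'\text{ child of }Q}\operatorname{meas}(Q')\,a(Q')^{-1/2}\le K_0\operatorname{meas}(Q)\,a(Q)^{-1/2}.$$
Put $b:=(2K_0)^{-2}$. The cells of generation $k$ with $a(Q)<b^k$ then have total area at most $4\cdot2^{-k}$. By the Borel–Cantelli lemma, almost every $x$ lies in such cells for only finitely many $k$. A good point lies in finitely many cells of each generation, so the assertion follows. ∎

In the next two lemmas, $(Q_i)$ and $(Q_i')$ are different chains over good points $x$ and $x'$, with sums $y$ and $y'$. We let $k$ be the last index for which $Q_k=Q_k'$, and we put
$$\delta:=|x-x'|+|y-y'|.$$

**Lemma 3.6.** *If $x'\in Q_{k+1}$, then $\delta\ge2s_ka_{k+1}$. In every case,*
$$a_{k+2}+\sum_{i>k}|\varphi_i(x)|\le\delta/s_k.\tag{9}$$

**Proof.** Suppose that $x'\in Q_{k+1}$. Since $x'$ is good, $Q_{k+1}$ and $Q'_{k+1}$ belong to different faces over the same triangle. Put $\eta:=\kappa s_ka_kd_{Q_k}(x')$. By (6),
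$$|\ell_{Q_{k+1}}(x')-\ell_{Q'_{k+1}}(x')|\ge8\eta.$$
By (4), both $s_ka_{k+1}$ and $s_ka'_{k+1}$ are at most $2\eta$. So (7) gives
$$|y-\ell_{Q_{k+1}}(x)|\le\eta,\qquad|y'-\ell_{Q'_{k+1}}(x')|\le\eta.$$
As $\ell_{Q_{k+1}}$ is $1$-Lipschitz, we get $\delta\ge6\eta\ge2s_ka_{k+1}$.

By (5) and (7), the left side of (9) is at most $\mu_{Q_{k+1}}(x)$. If $x'\in Q_{k+1}$, this is at most $a_{k+1}\le\delta/s_k$. Otherwise it is at most $\operatorname{dist}(x,\partial Q_{k+1})\le|x-x'|$. ∎

It follows that a point $(x,y)$ of the graph, with $x$ good, determines its chain. For each $j$, the cell $Q_j$ is a locally constant function of such points.

We next construct a vector field on the graph whose divergence becomes very negative at small scales. Let $1\ge w_0\ge w_1\ge\dots>0$, and define
$$\Phi(x,y):=\sum_iw_i\Lambda_i\varphi_i(x),\qquad M_n:=\sum_{i<n}w_i\Lambda_i(B_{i+1}-B_i),\qquad S_n:=\sum_{i<n}w_i.$$
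By (7) and the preceding observation, $|\Phi|\le1$, and $\Phi$ is continuous on the part of the graph above the good points.

**Lemma 3.7.** *For every chain and every $n$,*
$$\|M_n\|\le S_n,\qquad\operatorname{tr}M_n\le-2\theta^2S_n.\tag{10}$$
*If $t:=|x-x'|>0$ and $n$ is the number of indices $i$ with $a_i\ge t$, then*
$$|\Phi(x',y')-\Phi(x,y)-M_n(x'-x)|\le2t+12\,w_k\delta/s_k.\tag{11}$$

**Proof.** The norm bound follows from $\|\Lambda_i\|\le2$ and $\|B_{i+1}-B_i\|\le\theta$. Since $(w_i)$ is nonincreasing, $V\ge0$ and $V(B_0)=0$, summation by parts gives
$$\sum_{i<n}w_i\bigl(V(B_{i+1})-V(B_i)\bigr)\ge0.$$
Multiplying (3) by $w_i$ and adding now proves the trace bound.

Apply (9) to both chains in the expansion of $y'-y$. As $\ell_{Q_k}$ is $1$-Lipschitz, we obtain
$$s_k|\varphi_k'(x')-\varphi_k(x)|\le3\delta.$$
The two chains have the same $\varphi_i$ for $i<k$ and the same $\Lambda_i$ for $i\le k$. Using (9) again for the later terms, we find that
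$$|\Phi(x',y')-\Phi(x,y)-M_k(x'-x)|\le10\,w_k\delta/s_k.$$

It remains to compare $M_k$ with $M_n$. If $n\le i<k$, then $x,x'\in Q_{i+1}$, and
$$|(B_{i+1}-B_i)(x'-x)|=|\varphi_i(x')-\varphi_i(x)|\le a_i/2.$$
So for $n\le k$ we have $|(M_k-M_n)(x'-x)|\le\sum_{i\ge n}a_i\le2t$. For $n>k$, the definition of $n$ and (9) give
$$|(M_n-M_k)(x'-x)|\le w_k(n-k)t\le w_k\Bigl(2t+\sum_{i\ge k+2}a_i\Bigr)\le2t+2w_k\delta/s_k.$$
This proves (11). ∎

**Proof of Theorem 3.1.** Part (a) follows from Lemma 3.1. For the other parts, observe that the index $n$ in (11) depends only on $(x,y)$ and $t$. Let $N(t)$ be the number of indices $i\ge0$ with $2^{-i}\ge t$. By (7) and the definition of $G_m$,
$$\frac{\log t}{\log b}-m\le n\le N(t)\qquad(x\in G_m).\tag{12}$$
We establish three assertions.

(I) *If $s_i=1$ for all $i$, then* (2) *holds.*

Take $w_i=1$. Let $f$ be a measurable selection, and write $\Phi(x)$ for $\Phi(x,f(x))$. Apply (11) with $x'=x+te_j$, take the $j$th component, and add over $j$. By (10), for almost every $x\in[-1,1-t]^2$,
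$$\sum_j\bigl(\Phi_j(x+te_j)-\Phi_j(x)\bigr)\le-2\theta^2nt+28t+12\sum_j|f(x+te_j)-f(x)|.$$
Since $|\Phi|\le1$, the integral of the left side over this square is at least $-8t$. Fix $m$ with $\operatorname{meas}(G_m)>0$. Use (12) on $G_m$ and $n\ge0$ elsewhere. This gives
$$\sum_j\int_P|f(x+te_j)-f(x)|\,dx\ge c\,t\log(1/t)-Kt$$
for small $t$, with constants independent of $f$. Thus (2) holds.

Now let $\omega$ be an Osgood modulus. Replacing it by $\omega(t)+t$, which is again Osgood, we may assume that $\omega(t)\ge t$. Define $t_k$ and $\gamma_k$ by
$$\omega(t_k)=(b/4)^k,\qquad\gamma_k:=t_k/\omega(t_k).$$
Then $\gamma_k\le1$, and $(\gamma_k)$ is nonincreasing by concavity. Also $\int_{t_{k+1}}^{t_k}dt/\omega(t)\le4\gamma_k/b$, so $\sum\gamma_k=\infty$.

(II) *If $s_k\ge2^{-k}$ and $\sum s_k\gamma_k=\infty$, then no selection of $F$ has modulus $\omega$ on a set of positive measure.*

Suppose that a selection $f$ has modulus $\omega$ on such a set $E$. By periodicity and Lemma 3.5, we may assume that $E$ is a compact subset of some $G_m$. Take $w_k:=s_k\gamma_k$, and again write $\Phi(x)$ for $\Phi(x,f(x))$.

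Let $x,x'\in E$ be at distance $t>0$, and let $k$ be the last common index of their chains. By (9),
$$2^{-k}b^{k+2+m}\le s_ka_{k+2}\le\delta\le K\omega(t).$$
If $k$ exceeds a fixed number $k_0$, this forces $t\ge t_k$, and hence $\gamma_k\omega(t)\le t$. If $k\le k_0$, it bounds $t$ away from zero. In both cases $\gamma_k\delta\le Kt$. Therefore (11) becomes
$$\Phi(x')-\Phi(x)=M_n(x'-x)+O(t)\qquad(x,x'\in E).\tag{13}$$

Put $\Gamma(t):=S_{N(t)}$. This function is nonincreasing and tends to infinity as $t\downarrow0$. Since $(w_i)$ is nonincreasing, $S_n\ge(n/N(t))\Gamma(t)$ for $t\le1$. So (10) and (12) give, uniformly for $x\in E$,
$$\|M_n\|\le\Gamma(t)\ \text{ for all }t,\qquad\operatorname{tr}M_n\le-c\,\Gamma(t)\ \text{ for small }t.\tag{14}$$
For $t'\le t$ we have $t'\Gamma(t')\le t\Gamma(t)+2t$. It follows that, for all small $t$ and all $x,x'\in E$,
$$|\Phi(x')-\Phi(x)|\le K\max\{t,|x'-x|\}\,\Gamma(t).\tag{15}$$

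Fix $j$ and a line parallel to $e_j$ which meets $E$. Identify the section of $E$ with a compact set $E'\subset[-1,1]$. Extend $\Phi_j$ from $E'$ to a continuous function $p$ on $\mathbb R$ which is affine on each bounded complementary interval and constant on the two unbounded ones. Consider
$$p_t(r):=\frac{p(r+t)-p(r)}{t\,\Gamma(t)}.$$
An interval of length $t$ consists of at most two pieces of complementary intervals and one interval with endpoints in $E'$. So (15) bounds $p_t$ by a constant independent of the line and of small $t$. These functions vanish outside $[-2,1]$, and
$$\Bigl|\int_{\mathbb R}p_t\Bigr|\le\frac2{\Gamma(t)}\to0.$$
Moreover $p_t(r)\to0$ for each $r\notin E'$. Dominated convergence gives $\int_{E'}p_t\to0$. The same holds for the integral over $E'\cap(E'-t)$, because the measure of the omitted part tends to zero.

Integrate over the lines, again by dominated convergence. Put
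$$E_t:=E\cap(E-te_1)\cap(E-te_2).$$
Since $\operatorname{meas}(E\setminus E_t)\to0$, we conclude, using (15) once more, that
$$\int_{E_t}\sum_j\bigl(\Phi_j(x+te_j)-\Phi_j(x)\bigr)\,dx=o\bigl(t\,\Gamma(t)\bigr).$$
But by (13) and (14), the integrand is at most $-c\,t\,\Gamma(t)+Kt$. This is a contradiction, since $\operatorname{meas}(E_t)\to\operatorname{meas}(E)>0$.

(III) *If $s_k\to0$, then $D_lF(x,y)$ is a single-valued linear map whenever $x$ is good and $y\in F(x)$.*

Let $(Q_i)$ be the chain of $(x,y)$. By (8), the series $A:=\sum_is_i(B_{i+1}-B_i)$ converges. By (8) and Lemma 3.4, the map $\ell_{Q_j}+F_{Q_j}-A$ is $4s_j$-Lipschitz on $Q_j$, which is a neighbourhood of $x$. Also $\ell_{Q_j}+F_{Q_j}\subset F$ on $Q_j$, first at good points and then everywhere by continuity. Letting $j\to\infty$, we obtain $Au\in D_lF(x,y)(u)$ for every $u$.

For the converse, put $r_k:=s_ka_{k+1}$. By (7), a point of $F(x)$ whose chain passes through $Q_{k+1}$ is within $r_k$ of $y$. By Lemma 3.6, every other point of $F(x)$ is at distance at least $2r_k$ from $y$. Thus no point of $F(x)$ has distance from $y$ in the interval $(r_k,2r_k)$.

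Suppose that $v\in D_lF(x,y)(u)$ and $v\ne Au$. Put $\lambda_k:=3r_k/(2|v-Au|)$. Choose $u_k\to u$ so that $x+\lambda_ku_k$ is good for large $k$, and take $v_k\to v$ as in Definition 2.2. For fixed $j$ and large $k$, the chain of $(x+\lambda_ku_k,y+\lambda_kv_k)$ passes through $Q_j$. So there is $y_k\in F(x)$ with
$$|y_k-y-\lambda_k(v_k-Au_k)|\le4s_j\lambda_k|u_k|.$$
If $j$ and then $k$ are large enough, this gives $r_k<|y_k-y|<2r_k$, a contradiction.

Part (b) now follows from (I) and (II), with $s_k=1$ for all $k$; this choice does not depend on $\omega$. For part (c) take
$$s_k:=(1+\gamma_0+\dots+\gamma_{k-1})^{-1}.$$
Then $s_k\to0$ and $s_k\ge1/(k+1)\ge2^{-k}$. Furthermore $s_k\gamma_k\ge\log(s_k/s_{k+1})$, so $\sum s_k\gamma_k=\infty$. Assertions (II) and (III) complete the proof. ∎

**Proof of Corollary 3.1.** Sufficiency follows from Theorem 3.1(a). For necessity and optimality, take $F$ from Theorem 3.1(b) and an injective linear map $\iota:\mathbb R^2\to Y$. Consider the map $x\mapsto\iota F(x_1,x_2)$ on $\mathbb R^d$, and apply Fubini's theorem to the planes parallel to the first two coordinate axes. ∎

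**Proof of Theorem 3.2.** The first assertion is Lemma 3.1 applied to $H^{-1}$. For the second, take the map $F$ constructed for part (b) or (c) of Theorem 3.1, and define $H$ by
$$H^{-1}(h):=h+\tfrac12F(h).$$
Then $H^{-1}$ is Lipschitz, so $H$ is metrically regular at every point of its graph. The set $H(x)$ consists of the fixed points of $h\mapsto x-\frac12F(h)$. It is compact, and by Lemma 2.1 it is nonempty and $H$ is $2$-Lipschitz.

If $x(\cdot)$ is a solution map, then $h\mapsto2(x(h)-h)$ is a selection of $F$. Hence (2), with smaller constants, and the statements about moduli pass to solution maps. In case (c), for almost every $h$, the lower Dini derivative of $H^{-1}$ at each point above $h$ has the form $\mathrm{Id}+\frac12A$ with $\|A\|\le1$. By Remark 2.1, $D_lH$ is its inverse. ∎

## 4. Concluding remarks

Both restrictions on dimension in Corollary 3.1 are needed. For $d=1$ there are Lipschitz selections [4, 7], and for $Y=\mathbb R$ the function $x\mapsto\max F(x)$ is one. Beyond these cases the dimensions play no part: compact-valued maps of the plane already show the worst behaviour possible in any Banach space.

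By (2), the map in Theorem 3.1(b) has no selection of locally bounded variation. Randomisation does not help. If $\nu_x$ is a measurable family of probability measures on $F(x)$, we may integrate (11) against couplings of $\nu_x$ and $\nu_{x+te_j}$. The argument for (I) then gives (2) with the Kantorovich distance between these measures in place of $|f(x+te_j)-f(x)|$.

Theorem 3.2 concerns the solution map in Lyusternik's theorem and does not give a new multiplier rule. It shows that a set-valued equality constraint cannot in general be eliminated by a Lipschitz parametrisation of its solutions, even for right-hand sides in a set of positive measure. This remains so when the lower Dini derivative is linear and invertible at all solutions for almost every $h$. In Theorem 3.1(c) the map depends on $\omega$, and regularity is obtained only above almost every point. We do not know whether such a map can be regular at every point of its graph.
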